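\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A convexity proof for Bayesian $D$-optimal saturated designs in error-in-variables models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Konstantinou and Dette characterised the Bayesian $D$-optimal saturated designs for the Michaelis-Menten, Emax and exponential models with a mismeasured covariate, by a separate calculation for each model and estimator. We replace these calculations by one elementary lemma on the secants of a convex function, applied to the reciprocal slope of the regression curve. For maximum likelihood estimation this gives their characterisation in full, together with existence and uniqueness of the design. Least squares estimation contributes one additional monotone factor. Two of the assertions made for that estimator turn out to need a further hypothesis, and we give counterexamples and corrected statements.
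\end{abstract}

\section{Introduction}

In a nonlinear regression model the quality of a design depends on the parameters to be estimated. The Bayesian $D$-criterion deals with this by averaging the logarithm of the determinant of the information matrix over a prior (see Chaloner and Larntz (1989)). For covariates observed with classical errors, locally optimal designs were found by Konstantinou and Dette (2015) and Bayesian designs by Konstantinou and Dette (2016), henceforth KD. The main result of KD, stated in their Theorems 4.1--4.4, describes the optimal saturated designs for three dose-response models.

The proof in KD equalises the weights, moves the outer support points to the boundary and differentiates with respect to the remaining point. We keep this outline. Its substance is the second step, for which KD expand six determinants and make nine monotonicity claims, whose verification is largely left to the reader. We know of no other proof. Without covariate errors, related results were obtained by Han and Chaloner (2003) and Dette et al.\ (2010) for local criteria, and by Schorning and Konstantinou (2017) for the Bayesian criterion. The complete class methods of Yang (2010) and Dette and Melas (2011) treat many models at once, but the improved design they produce depends on the parameter, so they do not apply directly under a prior.

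The simplification offered here comes from writing everything in terms of the reciprocal slope $g$ of the regression curve. Each of the three models then becomes a weighted regression on $1$, $x$ and $g(x)$, and the boundary points are forced by the sole fact that $g$ is positive, monotone and convex. No model-specific determinant is expanded, and no derivative is needed to locate the outer points.

Section 2 fixes the notation and Section 3 states the convexity lemma. The characterisations are given in Section 4. Theorems 4.1 and 4.2 of KD and the Michaelis-Menten part of their Theorem 4.3 are obtained in full. The Emax part of their Theorem 4.3 and their Theorem 4.4 are false in the stated generality, as Section 5 shows, and we prove them in corrected form. The proofs are in the Appendix.

\section{Approximate designs and information matrices}

Let $m(x,\theta)$ be a regression function on $[0,x_u]$ with $p$ parameters, and write $f=\partial m/\partial\theta$. A prime denotes differentiation in $x$, and the argument $\theta$ is often suppressed. The response and the covariate carry independent normal errors with variances $\sigma_\eta^2$ and $\sigma_\varepsilon^2$. Put
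\[
\varrho=\sigma_\varepsilon/\sigma_\eta,\qquad
\sigma_0(x)=1+m'(x)^2,\qquad
\sigma_1(x)=\sigma_\eta^2\{1+\varrho^2m'(x)^2\}.
\]
A design $\xi$ is a probability measure with weights $\omega_i$ at finitely many points $x_i\in[0,x_u]$. As in KD, the information matrices for maximum likelihood and least squares estimation are
\[
M_{ML}=\int\frac{ff^T}{\sigma_1}\,d\xi,\qquad
M_{LS}=D_0D_1^{-1}D_0,\qquad
D_k=\int\frac{\sigma_1^k}{\sigma_0}\,ff^T\,d\xi .
\]
Given a prior $\pi$, the Bayesian $D$-criterion for either matrix $M$ is
\[
\Phi_\pi(\xi)=\int\log\det M(\xi,\theta)\,\pi(d\theta).
\]
A design with exactly $p$ support points is saturated, and a maximiser of $\Phi_\pi$ among such designs is a Bayesian $D$-optimal saturated design. We take the criterion to be finite at every non-singular saturated design. This is implicit in KD, and is automatic for priors supported on a compact subset of the parameter space.

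\section{Saturated designs and convexity}

For a saturated design the matrix $X$ with rows $f(x_i)^T$ is square. Each of $M_{ML}$, $D_0$ and $D_1$ has the form $X^T\Lambda X$ with $\Lambda$ diagonal, and hence
\begin{equation}\label{sat}
\det M_{ML}=(\det X)^2\prod_i\frac{\omega_i}{\sigma_1(x_i)},\qquad
\det M_{LS}=\frac{\det M_{ML}}{\prod_i\sigma_0(x_i)} .
\end{equation}
The weights enter only through their product, so equal weights are the unique best choice. This argument is classical (see Silvey (1980)). The support points are governed by the following lemma.

\begin{lemma}\label{convex}
Let $g:[0,x_u]\to(0,\infty)$ be monotone and strictly convex. For $0\le x_0<x_1<x_2\le x_u$ the function
\[
F(x_0,x_1,x_2)=\frac{\bigl|\det\bigl(1,\;x_i,\;g(x_i)\bigr)_{i=0,1,2}\bigr|}{\prod_{i=0}^2\sqrt{g(x_i)^2+\varrho^2}}
\]
is positive, strictly decreasing in $x_0$ and strictly increasing in $x_2$.
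\end{lemma}

\begin{remark}
We shall not need the necessary condition in Theorem 3.2 of KD, but the usual perturbation argument gives it quickly for any model and design space. Let $\xi$ be optimal for least squares among all designs, put $a_k=\sigma_1^kf^TD_k^{-1}f/\sigma_0$ at a point $x$, and suppose that $a_0$ and $a_1$ are $\pi$-integrable. The determinant formula for a rank-one update gives
\[
0\ge\Phi_\pi\Bigl(\frac{\xi+t\delta_x}{1+t}\Bigr)-\Phi_\pi(\xi)
=\int\log\frac{(1+ta_0)^2}{(1+ta_1)(1+t)^p}\,d\pi\qquad(t>0).
\]
Dividing by $t$ and letting $t\downarrow0$ yields $\int(2a_0-a_1)\,d\pi\le p$. At a support point we have $a_k\le1/\xi(\{x\})$ and small negative $t$ are also admissible, so equality holds there.
\end{remark}

\section{Application to three dose-response models}

The Michaelis-Menten, Emax and exponential models are, in this order,
\[
m_1=\frac{\theta_1x}{\theta_2+x},\qquad
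m_2=\theta_0+\frac{\theta_1x}{\theta_2+x},\qquad
m_3=\theta_0+\theta_1e^{-\theta_2x}.
\]
Here $\theta_1>0$, with $\theta_2>0$ in the first two models and $\theta_2\ne0$ in the third. Let $g=1/|m'|$. For the two models with three parameters we have
\begin{align*}
\text{Emax:}\quad & g=\frac{(\theta_2+x)^2}{\theta_1\theta_2},
& gf^T&=\Bigl(g,\ \frac{x(\theta_2+x)}{\theta_1\theta_2},\ -\frac{x}{\theta_2}\Bigr),\\
\text{exponential:}\quad & g=\frac{e^{\theta_2x}}{\theta_1|\theta_2|},
& gf^T&=\Bigl(g,\ \frac1{\theta_1|\theta_2|},\ -\frac{x}{|\theta_2|}\Bigr).
\end{align*}
In both rows $g$ is positive, monotone and strictly convex, and the entries of $gf$ form a basis of $\operatorname{span}\{1,x,g\}$. (In the first row this is the space of quadratic polynomials.) Since $g^2\sigma_1=\sigma_\eta^2(g^2+\varrho^2)$, formula \eqref{sat} for an equally weighted design reads
\begin{equation}\label{key}
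\det M_{ML}=C(\theta)\,F(x_0,x_1,x_2)^2,
\end{equation}
where $C(\theta)>0$ does not depend on the support.

The Michaelis-Menten model is the case $x_0=0$ of \eqref{key}. Indeed, it has the same slope as the Emax model, and the two gradients satisfy $f_2^T=(1,f_1^T)$ and $f_1(0)=0$. Thus $\det X$ for $m_1$ at $x_1,x_2$ equals $\det X$ for $m_2$ at $0,x_1,x_2$, and the factor $\sigma_1(0)$ is absorbed into $C(\theta)$.

The first theorem contains Theorems 4.1 and 4.2 of KD. In the exponential model the prior may charge both signs of $\theta_2$.

\begin{theorem}\label{ML}
For maximum likelihood estimation each of the three models has exactly one Bayesian $D$-optimal saturated design. It has equal weights, at $x^*,x_u$ in the Michaelis-Menten model and at $0,x^*,x_u$ in the other two. The point $x^*$ is the only root in $(0,x_u)$ of
\begin{equation}\label{eqE}
\int\Bigl\{\frac1x-\frac1{x_u-x}-\frac{2(\theta_2+x)^3}{(\theta_2+x)^4+\theta_1^2\theta_2^2\varrho^2}\Bigr\}\,\pi(d\theta)=0
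\end{equation}
in the Michaelis-Menten and Emax models, and of
\begin{equation}\label{eqX}
\int\Bigl\{\frac{1-e^{\theta_2x_u}+\theta_2x_ue^{\theta_2x}}{x-x_u+x_ue^{\theta_2x}-xe^{\theta_2x_u}}
-\frac{\theta_2e^{2\theta_2x}}{e^{2\theta_2x}+\theta_1^2\theta_2^2\varrho^2}\Bigr\}\,\pi(d\theta)=0
\end{equation}
in the exponential model.
\end{theorem}

By \eqref{sat}, least squares multiplies the determinant by $1/(1+g(x_i)^{-2})$ for each support point. This favours the flat end of the regression curve and penalises the steep end. The next theorem corresponds to Theorems 4.3 and 4.4 of KD.

\begin{theorem}\label{LS}
For least squares estimation every Bayesian $D$-optimal saturated design has equal weights, and the following statements hold.
\begin{itemize}
\item[(a)] The support contains $x_u$ in the Michaelis-Menten and Emax models. In the exponential model it contains $x_u$ if $\pi(\theta_2>0)=1$, and it contains $0$ if $\pi(\theta_2<0)=1$.
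\item[(b)] In the Michaelis-Menten model an optimal saturated design exists. Each such design has support $x^*,x_u$, where $x^*\in(0,x_u)$ solves
\begin{equation}\label{eqL}
\begin{split}
\int\Bigl\{\frac1x-\frac1{x_u-x}&-\frac{2(\theta_2+x)^3}{(\theta_2+x)^4+\theta_1^2\theta_2^2\varrho^2}\\
&+\frac{2\theta_1^2\theta_2^2}{(\theta_2+x)[(\theta_2+x)^4+\theta_1^2\theta_2^2]}\Bigr\}\,\pi(d\theta)=0 .
\end{split}
\end{equation}
\item[(c)] If $\pi(\varrho\theta_1^2\le\theta_2^2)=1$, then (b) holds in the Emax model with support $0,x^*,x_u$. For any prior, the middle point of an optimal saturated Emax design with smallest point $x_0$ solves \eqref{eqL} with $1/x$ replaced by $1/(x-x_0)$.
\end{itemize}
\end{theorem}

\begin{remark}
The proofs compare integrands pointwise and use bounds that are free of $\varrho$. They therefore apply unchanged when $\pi$ is a joint prior for $\theta$ and the two error variances, the extension considered in Remark 4.1 of KD.
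\end{remark}

\section{Two examples}

The conditions on the prior in Theorem \ref{LS} do not appear in KD. We now show that they cannot simply be omitted. Both examples use least squares, $\varrho=1$ and a one-point prior, so that an optimal saturated design exists by compactness. By \eqref{sat} and \eqref{key} its support maximises
\begin{equation}\label{ex}
\bigl|\det\bigl(1,\;x_i,\;g(x_i)\bigr)\bigr|\Big/\prod_{i=0}^2\{g(x_i)+1/g(x_i)\}.
\end{equation}

Theorem 4.3 of KD asserts that the Emax design always has support $0,x_1,x_u$. Take $(\theta_1,\theta_2)=(16,3.5)$ and $x_u=80$, the values in their enzyme kinetics example. Then $g=(3.5+x)^2/56$, and the determinant in \eqref{ex} is proportional to $\prod_{i<j}(x_j-x_i)$. Put
\[
q=-\{\log(g+1/g)\}'=\frac{2}{3.5+x}\cdot\frac{1-g^2}{1+g^2}.
\]
If $0,x_1,80$ were optimal, then $1/x_1-1/(80-x_1)+q(x_1)=0$. As $g<1$ on $[0,3]$, this forces $x_1>3$. The derivative of the logarithm of \eqref{ex} in $x_0$ at $0$ is then
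\[
q(0)-\frac1{x_1}-\frac1{80}>\frac47\cdot\frac{975}{1073}-\frac13-\frac1{80}>0,
\]
which contradicts optimality.

Theorem 4.4 of KD asserts that the exponential design always contains $x_u$, in a model that allows $\theta_2<0$. Take $(\theta_1,\theta_2)=(1,-1)$, so that $g=e^{-x}$. The numerator of \eqref{ex} is twice the area of a triangle in $[0,x_u]\times[0,1]$, and so is at most $x_u$. A support containing $x_u$ therefore gives \eqref{ex} a value of at most $x_ue^{-x_u}$. For large $x_u$ this is less than the fixed positive value given by the support $0,1,2$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Chaloner, K. and Larntz, K. (1989). Optimal Bayesian design applied to logistic regression experiments. \emph{J. Statist. Plann. Inference} 21, 191--208.

Dette, H., Kiss, C., Bevanda, M. and Bretz, F. (2010). Optimal designs for the Emax, log-linear and exponential models. \emph{Biometrika} 97, 513--518.

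Dette, H. and Melas, V. B. (2011). A note on the de la Garza phenomenon for locally optimal designs. \emph{Ann. Statist.} 39, 1266--1281.

Han, C. and Chaloner, K. (2003). $D$- and $c$-optimal designs for exponential regression models used in viral dynamics and other applications. \emph{J. Statist. Plann. Inference} 115, 585--601.

Konstantinou, M. and Dette, H. (2015). Locally optimal designs for errors-in-variables models. \emph{Biometrika} 102, 951--958.

Konstantinou, M. and Dette, H. (2016). Bayesian $D$-optimal designs for error-in-variables models. arXiv:1605.04055. (Our comments refer to this version.)

Schorning, K. and Konstantinou, M. (2017). Bayesian optimal designs for dose-response curves with common parameters. arXiv:1711.05704.

Silvey, S. D. (1980). \emph{Optimal Design}. Chapman and Hall, London.

Yang, M. (2010). On the de la Garza phenomenon. \emph{Ann. Statist.} 38, 2499--2524.

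}

\appendix
\section*{Appendix}

\subsection*{Proof of Lemma~\ref{convex}}
\begin{proof}
Reflecting the interval if necessary, we may assume that $g$ increases. Fix two of the three points, say $y<z$, and let $\ell$ be the affine function that agrees with $g$ at $y$ and $z$. Subtracting $\ell$ from the last column shows that the determinant is $\pm(z-y)(g-\ell)(x)$, where $x$ is the third point. As a function of $x$, then, $F$ is a positive multiple of
\begin{equation}\label{psi}
\psi=\frac{|g-\ell|}{\sqrt{g^2+\varrho^2}}=\frac{|1-\ell/g|}{\sqrt{1+\varrho^2/g^2}}. \tag{A.1}
\end{equation}
The strictly convex function $g-\ell$ vanishes only at $y$ and $z$, is positive outside $[y,z]$, and decreases strictly to the left of $y$. Hence $F>0$, and the first form of $\psi$ decreases strictly for $x<y$.

For $z<x<w$ put $c=\ell(w)/g(w)$, which lies in $(0,1)$. The concave function $\ell-cg$ is positive at $z$ and zero at $w$, so it is positive at $x$. Thus $1>\ell(x)/g(x)>\ell(w)/g(w)$, and the second form gives $\psi(x)<\psi(w)$.
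\end{proof}

\subsection*{Proof of Theorem~\ref{ML}}
\begin{proof}
By \eqref{sat} only equal weights need be considered. By \eqref{key} and Lemma \ref{convex}, moving $x_0$ down to $0$ or $x_2$ up to $x_u$ strictly increases the determinant for every $\theta$, and hence increases $\Phi_\pi$. It remains to maximise $\phi=\Phi_\pi/2$ as a function of the middle point $x\in(0,x_u)$. By \eqref{psi} with $y=0$ and $z=x_u$, the integrand of $\phi$ has derivative
\[
H=\{\log(\ell-g)\}'-\frac{g'}{g}\cdot\frac{g^2}{g^2+\varrho^2}.
\]
Here $\ell-g$ is proportional to $x(x_u-x)$ in the Michaelis-Menten and Emax models, and to $x_u-x+xe^{\theta_2x_u}-x_ue^{\theta_2x}$ in the exponential model. So $H$ is the integrand of \eqref{eqE} or \eqref{eqX}, and these equations say that $\phi'(x)=0$.

We finish by justifying the differentiation under the integral and proving existence and uniqueness. In the Michaelis-Menten and Emax models,
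\[
xH=1-\frac{x}{x_u-x}-\frac{2x}{\theta_2+x}\cdot\frac{g^2}{g^2+\varrho^2}
\]
decreases strictly from $1$ to $-\infty$, and $|H|\le3/x+1/(x_u-x)$ for all $\theta$. In the exponential model $H$ itself decreases strictly from $+\infty$ to $-\infty$, because $\log(\ell-g)$ is strictly concave with limit $-\infty$ at both ends, while $\theta_2g^2/(g^2+\varrho^2)$ is bounded and non-decreasing in $x$ for either sign of $\theta_2$. The integrand of $\phi$ is then concave, so its difference quotients near $x$ lie between two fixed difference quotients, which are $\pi$-integrable.

In both cases dominated convergence gives $\phi'=\int H\,d\pi$. By monotone convergence, $x\phi'$ in the first case and $\phi'$ in the second decreases continuously and strictly from a positive limit to $-\infty$. Hence $\phi'$ has exactly one zero, and this is the unique maximiser of $\phi$.
\end{proof}

\subsection*{Proof of Theorem~\ref{LS}}
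\begin{proof}
By \eqref{sat} the weights are equal, and $\det M_{LS}$ is \eqref{key} multiplied by the factors $1/(1+g(x_i)^{-2})$. Each factor is monotone in the same direction as $g$. By Lemma \ref{convex}, $\det M_{LS}$ is therefore strictly increasing in $x_2$ when $g$ increases, and strictly decreasing in $x_0$ when $g$ decreases. This proves (a).

In the Michaelis-Menten and Emax models the extra factor adds $g'/\{g(1+g^2)\}$ to $H$, which is the last term in \eqref{eqL}. This term lies in $[0,2/x]$. We may thus still differentiate under the integral, and $\phi'$ is still positive near $0$ and negative near $x_u$. Hence $\phi$ attains its maximum, and does so at a root of \eqref{eqL}. This proves (b).

For (c), the squared denominator in the first form of \eqref{psi} becomes
\[
(g^2+\varrho^2)(1+g^{-2})=1+\varrho^2+g^2+\varrho^2g^{-2},
\]
which increases with $g$ when $g^2\ge\varrho$. As $g\ge g(0)=\theta_2/\theta_1$, this holds throughout $[0,x_u]$ if $\varrho\theta_1^2\le\theta_2^2$. The determinant is then strictly decreasing in $x_0$, so $x_0=0$ and the proof of (b) applies. For an arbitrary smallest point $x_0$, the function $\ell-g$ is proportional to $(x-x_0)(x_u-x)$, and the same differentiation gives the final assertion.
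\end{proof}

\end{document}
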